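# Field-of-View and Input Constrained Impact Time Guidance: The Exact Window and a Robust Law Covering Its Interior

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which impact times a constant-speed interceptor can guarantee against a stationary target, in the plane or in space. The field-of-view (FOV) half-angle is below $90^\circ$, the lateral acceleration is bounded in norm, and an unknown lateral disturbance with a smaller bound may act. A closed-form window is derived outside which every causal strategy fails. For each strictly feasible launch state and each time in the interior of the window, a smooth state feedback, tuned at launch, intercepts exactly on time within both constraints. It acts through an input saturation model whose command has no prescribed bound. Without disturbance, the lead angle, acceleration and command can all be driven to zero at impact, with control effort arbitrarily close to the infimum. With disturbance, the command grows at most like the inverse of the range, and this exponent is optimal. Finally, for undisturbed engagements in which the whole FOV is capturable, we find the exact, strictly smaller, set of impact times for which trajectories can depend continuously on the launch heading.

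**Keywords:** Impact time, Field-of-view constraints, Input saturation, Robust guidance, Reachability

## 1. Introduction

A vehicle that cannot change its speed controls its arrival time by bending its path. The seeker limits how far the velocity may point away from the target, and the actuator limits how sharply the path may bend. A guidance design should therefore say which arrival times remain possible, and it should achieve them.

Impact time control by a correction to proportional navigation was introduced in [2]. FOV limits were included in [3, 4], and a three-dimensional barrier Lyapunov design was given in [5]. Another approach shapes the lead angle so that the path has the required length [6, 7]. In this spirit, the three-dimensional law of [8] comes with an analytical expression for its own achievable impact times under an FOV limit. Optimal guidance with an FOV constraint was studied in [9]. The recent arrival time designs [10, 11] also prescribe the final heading, but leave acceleration limits out of the analysis. Conversely, the theory of reachable points and attainable lengths for curvature-bounded paths [12, 13] has no FOV constraint.

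Both constraints were treated by Singh, Kumar and Mukherjee in [14] and then in [1], which is the closest earlier work. The main theorem of [1] (Theorem 2 there) proposes a backstepping command for planar, undisturbed kinematics augmented by a smooth saturation model. With initial range $r_0$, speed $V_M$ and navigation constant $\mathcal N$, its stated range of impact times is
$$\frac{r_0}{V_M}\le t_d\le t_{\rm go}^M=\frac{r_0}{V_M}\Big(1+\frac{\sin^2\sigma_{\max}}{4\mathcal N-2}\Big).$$
Larger times are handled by additional stages, with the upper bound $r_0/(V_M\cos\sigma_{\max})$. None of these bounds involves the acceleration limit, and the command contains a division by $\sin 2\sigma$. To our knowledge, no earlier law has been proved to cover the interior of the true feasible set under both constraints and a bounded disturbance. The contributions of the present paper are as follows.

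First, we derive a closed-form window $[T_-,T_+]$ that contains every impact time any causal strategy can guarantee (Theorem 1). Second, for strictly feasible launch states, we give a single-stage law that achieves every time in $(T_-,T_+)$ through the saturation model of [1] (Theorem 2). It works in two and three dimensions, for every admissible disturbance, and it is regular at zero lead angle. Third, its effort can be made nearly optimal when there is no disturbance (Corollary 1), and its command has the optimal growth exponent when there is one (Theorem 3). Fourth, in the undisturbed case with the whole FOV capturable, we compute the impact time beyond which no law that is continuous in the launch heading can serve all headings (Theorem 4).

Several ingredients are borrowed. The shortest turn-then-straight path is classical [12], and we claim no novelty for the shapes of the two undisturbed planar extremals. Subtracting the disturbance bound from the control bound in zero-effort-miss dynamics is familiar from linearized pursuit games [15]. We also use a sample-and-hold adversary as in [16], the parallel frame of [17], nested normalized errors as in [18], and terminally growing gains as in [19].

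## 2. Problem Formulation

Let the interceptor move in $\mathbb R^{\nu+1}$, where $\nu\in\{1,2\}$, with the target at the origin. Its position is $P$ and its unit velocity is $v$. The unit vectors $N_1,\dots,N_\nu$ complete $v$ to a roll-free orthonormal frame. In this frame, $a\in\mathbb R^\nu$ is the lateral acceleration and $w\in\mathbb R^\nu$ is a measurable disturbance with $|w|\le\delta<a_{\max}$. The kinematics are
$$\dot P=V_Mv,\qquad \dot v=\frac1{V_M}\sum_i(a_i+w_i)N_i,\qquad \dot N_i=-\frac{a_i+w_i}{V_M}\,v. \tag{1}$$
The range is $r=|P|$, and the lead angle $\sigma\in[0,\pi]$ is defined by $r\cos\sigma=-P\cdot v$. For $\nu=1$ and $\delta=0$, this is the engagement of [1]. The saturation model of [1], in vector form, is
$$\dot a=\big[1-(|a|/a_{\max})^n\big]a^c-\rho a,\qquad |a(0)|<a_{\max}, \tag{2}$$
where $a^c$ is the command, $n\ge2$ is even and $\rho>0$.

**Definition 1.** A *causal strategy* assigns to each disturbance a measurable acceleration history, so that disturbances agreeing up to any time $t$ receive accelerations agreeing up to $t$.

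**Problem 1.** Given the launch state, $\sigma_{\max}\in(0,\pi/2)$ and $t_d>0$, find a causal strategy that meets the following requirements for every disturbance.

**Impact Time:** The range first vanishes at $t=t_d$.

**FOV Constraint:** $\sigma\le\sigma_{\max}$ on $[0,t_d)$.

**Input Constraint:** $|a|\le a_{\max}$ on $[0,t_d)$.

**Remark 1.** The necessary conditions of Theorem 1 allow $a$ to be chosen directly, so they hold for every actuator model. The proposed law acts through (2). It uses exact state measurements and does not measure $w$.

## 3. Main Results

We first bound the achievable impact times, then construct the guidance law, and finally study continuity in the launch heading. Units are chosen so that $V_M=1$, and we put
$$k=a_{\max}-\delta,\qquad R=1/k.$$
In physical units, $R=V_M^2/(a_{\max}-\delta)$ and the times in (6), (7) and (16) are divided by $V_M$. We use the following standard facts.

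**Lemma 1** ([20]). *Let $f$ be Lipschitz on $[0,x_0]$, with Bernstein polynomials*
$$B_Nf(x)=\sum_{j=0}^Nf(jx_0/N)\binom Nj(x/x_0)^j(1-x/x_0)^{N-j}.$$
*Then $B_Nf$ has the same endpoint values as $f$ and no larger Lipschitz constant, and $(B_Nf)'\to f'$ in $L^1$. If $0\le f\le G$ with $G$ concave, then $0\le B_Nf\le G$.*

### 3.1. Achievable Impact Times with FOV and Input Constraints

Define $x=r^2/2$ and the zero-effort miss $Z=(P\cdot N_i)_i\in\mathbb R^\nu$, so that $|Z|=r\sin\sigma$. Their launch values are $x_0$ and $Z_0$, and $h_0=|Z_0|=r_0\sin\sigma_0$. From (1),
$$\dot x=-r\cos\sigma,\qquad \dot Z=r\cos\sigma\,(a+w).$$
Inside the FOV, $x$ decreases strictly and can serve as the independent variable. With a prime denoting $d/dx$, we obtain the exact equations
$$Z'=-(a+w),\qquad t'=-F(x,|Z|),\qquad F(x,h)=(2x-h^2)^{-1/2}. \tag{3}$$

**Definition 2.** An *admissible profile* is a $k$-Lipschitz function $Z$ on $[0,x_0]$ with $Z(x_0)=Z_0$ and $|Z(x)|\le\sqrt{2x}\sin\sigma_{\max}$. Scalar admissible profiles are defined in the same way, with value $h_0$ at $x_0$.

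By (3), the flight time along a profile is
$$T[Z]=\int_0^{x_0}F(x,|Z(x)|)\,dx. \tag{4}$$
The integrand is convex in $Z$ and strictly increasing in $|Z|$. Inside the FOV it is at most $1/(\sqrt{2x}\cos\sigma_{\max})$, which is integrable. Hence $T$ is convex, and continuous under uniform convergence.

Admissible profiles form a convex set. When $\delta=0$, they are exactly the intercepting trajectories that respect both constraints. Indeed, a profile is realized by applying $a=-Z'(x)$ at time $\int_x^{x_0}F(\xi,|Z(\xi)|)\,d\xi$.

Introduce
$$\begin{aligned}
\bar h(x)&=\min\{kx,\ \sqrt{2x}\sin\sigma_{\max}\},\\
h_-(x)&=\max\{0,\ h_0-k(x_0-x)\},\\
h_+(x)&=\min\{\bar h(x),\ h_0+k(x_0-x)\}.
\end{aligned}\tag{5}$$
The function $\bar h$ is increasing and concave with initial slope $k$, so it is $k$-Lipschitz. Consequently, if $h_0\le\bar h(x_0)$, then $h_\pm$ are admissible, and every admissible profile satisfies $h_-\le|Z|\le h_+$. We write $T_\pm=T_\pm(h_0)=T[h_\pm]$.

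Section 3.3 also uses $h_+$ and $T_+$ for negative values $h_0=r_0\sin\sigma_0\ge-\bar h(x_0)$, with $\sigma_0<0$. In that case the Lipschitz bound gives $h_0+k(x_0-x)\ge-\bar h(x)$, so $|h_+|\le\bar h$ still holds.

**Lemma 2.** *For $0\le h_0\le\bar h(x_0)$, with $r_-=\sqrt{r_0^2-2Rh_0}$ and $\arctan(R/0)=\pi/2$,*
$$T_-=r_-+R\Big[\arctan\frac R{r_-}-\arctan\frac{R-h_0}{r_0\cos\sigma_0}\Big]. \tag{6}$$
*For $|h_0|\le\bar h(x_0)$,*
$$T_+=R\,[A(\sigma_b)-A(\sigma_0)]+\frac{r_b-2R\sin\sigma_b}{\cos\sigma_b}+2R\sigma_b, \tag{7}$$
*where*
$$c=\sqrt{r_0^2+2Rh_0},\qquad \sigma_b=\arcsin\min\Big\{\sin\sigma_{\max},\frac{c}{\sqrt8R}\Big\},$$
$$r_b=\sqrt{c^2+R^2\sin^2\sigma_b}-R\sin\sigma_b,\qquad A(\sigma)=\sigma+\arcsin\frac{R\cos\sigma}{\sqrt{c^2+R^2}}.$$

*Proof.* Write $h=r\sin\sigma$ and $q=r\cos\sigma=1/F$. On a segment with $h'=\mp k$, we have $q'=k(R\pm h)/q$, and therefore
$$\Big(R\arctan\frac{R\pm h}{q}\Big)'=-F. \tag{8}$$
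The profile $h_-$ has slope $k$ down to range $r_-$ and vanishes afterwards. This gives (6).

The first segment of $h_+$ satisfies $r^2+2Rh=c^2$. It meets $\bar h$ at range $r_b$ and lead angle $\sigma_b$. The vector $(q,R+h)$ has length $\sqrt{c^2+R^2}$ and is the rotation of $(r+R\sin\sigma,R\cos\sigma)$ through $\sigma$. Since $|h|\le kx$ gives $r+R\sin\sigma\ge0$, its polar angle is $A(\sigma)$. Thus (8) yields the first term of (7).

The second term is the time spent at $\sigma=\sigma_{\max}$, and it vanishes if $\sigma_b<\sigma_{\max}$. On the last segment, $h=kx$ means $r=2R\sin\sigma$, so its duration is $\int dr/\cos\sigma=2R\sigma_b$. ∎

**Theorem 1.** *If a causal strategy solves Problem 1, then*
$$\sigma_0\le\sigma_{\max},\qquad r_0\ge2R\sin\sigma_0,\qquad T_-\le t_d\le T_+. \tag{9}$$
*If $\delta=0$ and $a$ may be chosen directly, these conditions are also sufficient.*

*Proof.* Fix a successful strategy, a disturbance and a time $t_1<t_d$. Let $x_1$ be the value of $x$ at $t_1$, and choose a unit vector $e$ with $Z(x_1)\cdot e=|Z(x_1)|$. Replace the disturbance by $\delta e$ after $t_1$. By causality the state at $t_1$ is unchanged, and afterwards
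$$(Z\cdot e)'=-a\cdot e-\delta\le k.$$
Interception forces $Z=0$ at $x=0$, so $|Z(x_1)|\le kx_1$. Thus $|Z|\le\bar h$ along every trajectory of the strategy, which gives the first two conditions. With $t_1=0$, the same inequality gives $|Z|\ge h_-$ on the modified trajectory. Hence $t_d\ge T_-$.

For the upper bound, fix $\Delta>0$. On $[j\Delta,(j+1)\Delta)$ apply $w=-\delta e_j$, where $e_j$ is the direction of $Z$ at time $j\Delta$, or any unit vector if $Z=0$. Causality makes this inductive definition consistent.

We have $|\dot Z|\le C:=2a_{\max}r_0$. Whenever $|Z|\ge\sqrt\Delta$, the direction $e=Z/|Z|$ therefore satisfies $|e-e_j|\le2C\sqrt\Delta$, and
$$-|Z|'=e\cdot(a+w)\le k+2C\delta\sqrt\Delta.$$
It follows that
$$|Z(x)|\le\min\big\{\bar h(x),\ h_0+\sqrt\Delta+(k+2C\delta\sqrt\Delta)(x_0-x)\big\}.$$
Insert this in $t_d=T[Z]$ and let $\Delta\to0$ to obtain $t_d\le T_+$.

Finally, assume (9). By continuity, some convex combination $h$ of $h_-$ and $h_+$ has $T[h]=t_d$. Choose a unit vector $m$ with $Z_0=h_0m$. If $\delta=0$, the profile $hm$ solves the problem. ∎

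**Remark 2.** If $\sigma_0\ne0$, then $T_->r_0/V_M$. The lower part of the interval stated in [1] is then unattainable by any law. The main theorem of [1] thus needs a feasibility hypothesis involving $a_{\max}$.

### 3.2. Guidance Strategy for Planar and Spatial Engagements

In this subsection, we assume the strict form of (9):
$$\sigma_0<\sigma_{\max},\qquad r_0>2R\sin\sigma_0,\qquad T_-<t_d<T_+. \tag{10}$$
The first two inequalities are what we mean by a strictly feasible launch state. We also fix an integer $p\ge1$, with $p=1$ whenever $\delta>0$.

#### 3.2.1. Reference Profile

**Lemma 3.** *Under (10), there is a polynomial $\varphi$ with $\varphi(x_0)=h_0$ and $T[\varphi]=t_d$ such that*

*(a) $\varphi>0$ on $(0,x_0)$, and $\varphi(x)/x^p$ has a finite positive limit at $0$;*

*(b) $|\varphi'|<k$ and $\varphi\le s\sqrt{2x}$ on $[0,x_0]$, for some $s<\sin\sigma_{\max}$.*

*Moreover, for any scalar admissible $h\ge0$ with $T[h]=t_d$, the norm $\|\varphi'-h'\|_{L^1}$ can be made arbitrarily small.*

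*Proof.* Let $\mathcal P$ be the convex set of polynomials that equal $h_0$ at $x_0$ and satisfy (a) and (b). Measure distances by the $L^1$ norm of the derivative, which here dominates the uniform distance. Every scalar admissible $f\ge0$ is a limit of members of $\mathcal P$, by four successive and arbitrarily small changes.

1. Replace $f$ by $(1-\theta_1)f+\theta_1h_0x/x_0$. By (10), the Lipschitz constant is now below $k$, and the FOV bound holds with some $s<\sin\sigma_{\max}$.
2. Compose with the map $x\mapsto x_0\max\{x-\theta_2,0\}/(x_0-\theta_2)$, which is at most $x$. For small $\theta_2$ both strict bounds persist, and the function now vanishes on $[0,\theta_2]$. The change is small because translations and dilations are continuous in $L^1$.
3. Apply $B_N$ with large $N\ge px_0/\theta_2$. Lemma 1 preserves the bounds, and the result is a nonnegative polynomial divisible by $x^{p+1}$.
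4. Add $\theta_3x^p(x_0-x)$ with small $\theta_3>0$. This gives (a) and preserves (b).

Now take an admissible $h\ge0$ with $T[h]=t_d$. One exists on the segment joining $h_-$ to $h_+$. We have $h_-\le h\le h_+$ and $h\ne h_\pm$. So, for every small $\theta>0$, the two profiles $(1-\theta)h+\theta h_\pm$ have flight times strictly on opposite sides of $t_d$. Approximate them by members of $\mathcal P$ with the same property. The segment joining these members stays close to $h$ and contains a polynomial with flight time $t_d$. ∎

#### 3.2.2. Guidance Command

At launch, fix $\varphi$ and a unit vector $m$ with $Z_0=h_0m$. Any $m$ may be used if $\sigma_0=0$. Define
$$t_{\rm go}(x)=\int_0^xF(\xi,\varphi(\xi))\,d\xi,\qquad \psi(x)=\frac12\int_0^x\frac{\xi^p\varphi(\xi)}{(2\xi)^{3/2}}\,d\xi.$$
For gains $\eta,\varepsilon,K>0$, put $M=\delta+3\eta$. The normalized errors and the stabilizing function are
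$$z_1=\frac{t_d-t-t_{\rm go}}{\varepsilon\psi},\qquad z_2=\frac{Z-\varphi m}{\varepsilon x^p}-2z_1m,\qquad \alpha=-\varphi'm-Mx^{p-1}z_2. \tag{11}$$

**Theorem 2.** *Consider (1)–(2) under (10), with any $|a(0)|<a_{\max}$. There are gains $\eta,\varepsilon,K$, depending on the problem data and the launch state but not on $w$, such that the command*
$$a^c=\frac{\rho a-\dfrac{2K\cos\sigma}{r}\,(a-\alpha)}{1-(|a|/a_{\max})^n} \tag{12}$$
*solves Problem 1. Uniformly over all disturbances, $\sup\sigma<\sigma_{\max}$ and $\sup|a|<a_{\max}$, and throughout the flight*
$$\sigma=O(r^{2p-1}),\qquad |a|=O(r^{2p-2}),\qquad |a^c|=O(r^{2p-3}). \tag{13}$$
*In particular, if $\delta=0$ and $p\ge2$, the command is bounded, and $\sigma$, $a$ and $a^c$ tend to zero at impact.*

*Proof.* We choose $\eta$, $\varepsilon$ and $K$ in that order. At launch, $z_1=0$ and $z_2=0$. Consider the longest initial part of the closed-loop trajectory on which $r>0$, $|z_1|<1$ and $|z_2|<1$. All estimates below refer to this part.

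*Step 1: the two constraints.* By Lemma 3(b) and the convention on $p$, we can choose $\eta$ so that
$$a_1:=\max|\varphi'|+Mx_0^{p-1}<a_{\max}.$$
Then $|\alpha|\le a_1$. By (11), $|Z-\varphi m|\le3\varepsilon x^p$. Require $\varepsilon\le1$ and
$$3\varepsilon x^p\le\tfrac12(\sin\sigma_{\max}-s)\sqrt{2x}\quad\text{on }[0,x_0].$$
Then $\sin\sigma\le(s+\sin\sigma_{\max})/2$, so by continuity $\sigma$ stays uniformly below $\sigma_{\max}$. This part of the trajectory is therefore parametrized by an interval $(x_e,x_0]$ of values of $x$.

Substituting (12) in (2) gives
$$\dot a=-\frac{2K\cos\sigma}{r}(a-\alpha),\qquad\text{that is,}\qquad xa'=K(a-\alpha).$$
Thus $|a|$ decreases whenever it exceeds $a_1$, and $|a|\le\max\{a_1,|a(0)|\}<a_{\max}$.

If $x_e>0$, the state stays in a compact set on which the feedback is smooth. The solution then continues through $x_e$, and $|z_1|=1$ or $|z_2|=1$ there. We exclude both cases.

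*Step 2: the time error.* By (3) and the mean value theorem in the variable $h^2$,
$$\varepsilon\psi z_1'=\gamma\,\frac{|Z|^2-\varphi^2}{(2x)^{3/2}}-\varepsilon\psi'z_1,\qquad \frac12\le\gamma\le\frac1{2\cos^3\sigma_{\max}}. \tag{14}$$
Lemma 3(a) gives $\varphi=O(x^p)$ and $\inf\psi/x^{2p-1/2}>0$. The right side of (14) is $O(\varepsilon x^{2p-3/2})$. Hence $|xz_1'|\le C_1$, with $C_1$ independent of $\varepsilon$, $K$ and $w$. In particular, $|z_1|\le1/2$ for $x\ge x_1:=x_0\exp(-1/(2C_1))$.

Now fix $\varepsilon$ so that, in addition,
$$2\varepsilon\le\inf_{0<x\le x_1}\frac{\varphi(x)}{x^p},\qquad \varepsilon(2C_1+3p)\le\eta.$$
The infimum is positive by Lemma 3(a). Suppose $|z_1|=1$ at $x_e>0$, so that $x_e<x_1$.

If $z_1=1$, then $|Z|\ge\varphi+\varepsilon x^p$. The first term on the right of (14) is at least $2\varepsilon\psi'$, so $z_1'>0$.

If $z_1=-1$, then $\varphi\ge2\varepsilon x^p$ gives $|Z|\le\varphi-\varepsilon x^p$, and hence $\varphi^2-|Z|^2\ge\frac32\varepsilon x^p\varphi$. The same term is at most $-\frac32\varepsilon\psi'$, so $z_1'<0$.

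In either case $|z_1|>1$ for $x$ slightly larger than $x_e$, a contradiction.

*Step 3: the acceleration error.* Put $z_3=(a-\alpha)/(\eta x^{p-1})$. Differentiating $\varepsilon x^p(z_2+2z_1m)=Z-\varphi m$ gives
$$\varepsilon xz_2'=Mz_2-\eta z_3-x^{1-p}w-\varepsilon\big[2xz_1'm+p(z_2+2z_1m)\big].$$
The convention on $p$ gives $|x^{1-p}w|\le\delta$. By the choice of $\varepsilon$, almost everywhere,
$$|\varepsilon xz_2'-Mz_2|\le\delta+\eta+\eta|z_3|. \tag{15}$$
Next, $xa'=K(a-\alpha)$ and (11) give
$$xz_3'=(K-p+1)z_3+\eta^{-1}\big[x^{2-p}\varphi''m+M(p-1)z_2+Mxz_2'\big].$$
The function $x^{2-p}\varphi''$ is bounded. So (15) yields $|xz_3'-Kz_3|\le C_2(1+|z_3|)$, with $C_2$ independent of $K$ and $w$. Hence $x|z_3|'\ge(K-C_2)|z_3|-C_2$. Integrating downward from $x_0$, for $K\ge3C_2$,
$$|z_3(x)|\le|z_3(x_0)|\,(x/x_0)^{K-C_2}+\tfrac12.$$
The value $z_3(x_0)$ does not depend on $K$. Thus $z_3$ is bounded, and (15) gives $|xz_2'|\le C_3$, with both bounds independent of $K$ and $w$.

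Choose any $x_2<x_0$ with $C_3\ln(x_0/x_2)\le1/2$. Then $|z_2|\le1/2$ for $x\ge x_2$. Fix $K\ge3C_2$ so large that
$$|z_3(x_0)|\,(x_2/x_0)^{K-C_2}\le\tfrac12.$$
Then $|z_3|\le1$ for $x\le x_2$.

*Step 4: the miss error.* For almost every $x\le x_2$, (15) implies
$$\varepsilon x\,z_2\cdot z_2'\ge|z_2|\big(M|z_2|-M+\eta\big).$$
As $x$ decreases, $|z_2|$ therefore decreases whenever it exceeds $1-\eta/M$. Since $1-\eta/M\ge2/3$, we obtain $|z_2|\le1-\eta/M<1$ throughout. Together with Step 2, this proves $x_e=0$.

*Step 5: interception.* As $x\to0$, we have $|t_d-t|\le t_{\rm go}+\varepsilon\psi\to0$. Hence the range first vanishes at $t_d$. Finally, $|Z|=O(x^p)$, while $\alpha$ and $a-\alpha$ are $O(x^{p-1})$. The denominator of (12) is bounded away from zero, so (13) follows. ∎

Theorems 1 and 2 decide Problem 1 for the system (1)–(2), except when equality holds somewhere in (9). We next consider the control effort $J=\int_0^{t_d}|a|^2dt$, which is the measure of comparison in [1].

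**Corollary 1.** *Let $\delta=0$ and assume (10). Let $J^*$ be the infimum of $J$ over all measurable accelerations solving Problem 1. For every $\mu>0$, the reference and gains in Theorem 2 can be chosen so that $J\le J^*+\mu$.*

*Proof.* Take a solution with profile $Z$ and effort below $J^*+\mu/2$. The profile $h=|Z|$ is admissible, has flight time $t_d$, and satisfies $|h'|\le|Z'|$. Hence $\int h'^2F(x,h)\,dx<J^*+\mu/2$. By Lemma 3 and dominated convergence, some reference $\varphi$ satisfies the same inequality.

In the proof of Theorem 2, we have $|Z-\varphi m|\le3\varepsilon x^p$ everywhere and $|a+\varphi'm|\le4\eta x^{p-1}$ for $x\le x_2$. The numbers $\eta$, $\varepsilon$ and $x_0-x_2$ may all be taken arbitrarily small. By dominated convergence, the closed-loop effort then tends to $\int\varphi'^2F(x,\varphi)\,dx$. ∎

For $\delta>0$, (13) allows the command to grow like $1/r$. This exponent cannot be lowered.

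**Theorem 3.** *Let $\delta>0$ and $0\le\beta<1$. No causal strategy that solves Problem 1 through (2) satisfies $|a^c|\le Cr^{-\beta}$ with $C$ independent of $w$.*

*Proof.* Fix $t_1<t_d$ and a unit vector $e$. Consider the two disturbances that vanish up to $t_1$ and equal $\pm\delta e$ afterwards. At $t_1$ they give the same values $x_1$, $Z_1$ and $a(t_1)$. Let $\omega$ be the supremum of $|a(t)-a(t_1)|$ over $t\in[t_1,t_d)$ and both trajectories.

On each trajectory, (3) gives $Z_1=-\int_0^{x_1}(a+w)\,dx$. Thus
$$|Z_1/x_1+a(t_1)\pm\delta e|\le\omega$$
for both signs, and so $\omega\ge\delta$. On the other hand, $|\dot a|\le Cr^{-\beta}+\rho a_{\max}$ and $\dot r\le-\cos\sigma_{\max}$ would give $\omega\to0$ as $t_1\to t_d$. ∎

### 3.3. Large Impact Times and Continuity in the Launch Heading

The direction $m$ in (11) is discontinuous at $Z_0=0$. We now show that some discontinuity is unavoidable at large impact times.

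Let $\delta=0$ and $r_0>2R\sin\sigma_{\max}$, so that every heading in the FOV is capturable. Put $b_0=r_0\sin\sigma_{\max}$, and note that $b_0=\bar h(x_0)<kx_0$. The launch headings strictly inside the FOV are parametrized by $D=\{Z_0:|Z_0|<b_0\}$. Both $T_\pm(h_0)$ are continuous and strictly increasing on $[0,b_0]$. By Theorem 1, a time $t_d$ is therefore feasible from every $Z_0\in D$ exactly when
$$T_-(b_0)\le t_d\le T_+(0).$$

**Theorem 4.** *Let $\delta=0$ and $r_0>2R\sin\sigma_{\max}$, and define*
$$T_c=4R\sigma_c+\frac{r_0-4R\sin\sigma_c}{\cos\sigma_c},\qquad \sigma_c=\arcsin\min\Big\{\sin\sigma_{\max},\frac{r_0}{4R}\Big\}. \tag{16}$$
*Then $T_c<T_+(0)$. Admissible profiles with flight time $t_d$ can be chosen to depend continuously on $Z_0\in D$, in the uniform norm, if and only if*
$$T_-(b_0)\le t_d\le T_c.$$

*Proof.* We first minimize $T_+$ over $[-b_0,b_0]$. Let $h_0=-b$ with $0\le b<b_0$, and use the notation of Lemma 2. Only the first segment of $h_+$ depends on $h_0$. On that segment, the function $H=(r^2+Rh)/q$ satisfies $H'=-k(c^2+R^2)h/q^3$. With $x_b=r_b^2/2$, it follows that
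$$\frac{dT_+}{dh_0}=\int_{x_b}^{x_0}\frac{h}{q^3}\,dx=\frac{R\,[H(x_b)-H(x_0)]}{c^2+R^2}.$$
Moreover, $H=\sqrt{c^2+R^2\sin^2\sigma}/\cos\sigma$, which increases with $|\sigma|$. So the derivative has the sign of $\sigma_b-|\sigma_0|$. As $|\sigma_0|<\sigma_{\max}$, this is the sign of
$$\frac{c^2}{8R^2}-\frac{b^2}{r_0^2}=\frac{(r_0^2-4Rb)(r_0^2+2Rb)}{8R^2r_0^2}.$$
Hence the minimum of $T_+$ is attained at $h_0=-b_c$, where $b_c=r_0\sin\sigma_c$, and it is strictly below $T_+(0)$. At that point $\sigma_b=-\sigma_0=\sigma_c$ and $r_b=r_0-2R\sin\sigma_c$. Since $A(\sigma_c)-A(-\sigma_c)=2\sigma_c$, formula (7) shows that the minimum equals $T_c$.

*Necessity.* The lower bound follows from Theorem 1. Let $Z(\,\cdot\,;Z_0)$ be a continuous family. Fix $0<b<b_0$ and put $x_c=x_0-Rb>0$. By the Lipschitz bound, the continuous map
$$Z_0\mapsto Z_0-Z(x_c;Z_0)$$
sends the closed ball of radius $b$ into itself. Brouwer's fixed point theorem gives a launch state with $Z(x_c;Z_0)=0$. Its profile satisfies $|Z|\le\min\{\bar h,k|x-x_c|\}$, and the right side is $|h_+|$ for $h_0=-b$. Thus $t_d\le T_+(-b)$. Letting $b\to b_c$ gives $t_d\le T_c$.

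*Sufficiency.* Let $X=h_-Z_0/|Z_0|$, with $X=0$ if $Z_0=0$. This profile is admissible and continuous in $Z_0$, and $T[X]<T_-(b_0)\le t_d$.

Fix a unit vector $e$, independent of $Z_0$, and put $L(x)=Z_0+k(x_0-x)e$. The convex function $|L|-\bar h$ is positive at $0$ and negative at $x_0$. It therefore has a unique zero $x_*$, which depends continuously on $Z_0$. Define
$$Y(x)=\begin{cases}L(x),&x\ge x_*,\\ \bar h(x)L(x_*)/\bar h(x_*),&x\le x_*.\end{cases}$$
This profile is also admissible and continuous in $Z_0$. It satisfies $|Y|=\min\{\bar h,|L|\}\ge\min\{\bar h,|L\cdot e|\}$, so
$$T[Y]\ge T_+(Z_0\cdot e)\ge T_c\ge t_d.$$
The convex function $\theta\mapsto T[(1-\theta)X+\theta Y]$ starts strictly below $t_d$ and ends at or above it. It thus equals $t_d$ at exactly one $\theta\in[0,1]$. Uniqueness and compactness make this $\theta$ continuous in $Z_0$, which gives the required family. ∎

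**Remark 3.** Consider a feedback law that is locally Lipschitz for $r>0$, with any internal states initialized continuously in $Z_0$. If it succeeds on all of $D$, continuous dependence of solutions and the common Lipschitz bound make its profiles a continuous family. No such law can therefore serve every launch heading when $t_d>T_c$.

## 4. Numerical Illustration

We evaluate the closed forms for the engagement used in [1], with $V_M=250$ m/s, $r_0=10$ km, $\sigma_{\max}=80^\circ$ and $g=9.81$ m/s². The entries come from (6), (7) and (16), not from simulation. The last two columns are those of Theorem 4, where $\delta=0$.

| $a_{\max}-\delta$ | $T_-$ for $\sigma_0=60^\circ$ | $T_+$ for $\sigma_0=60^\circ$ | $T_c$ | $T_+(0)$ |
|---|---|---|---|---|
| $20g$ | 40.24 s | 219.0 s | 208.6 s | 214.1 s |
| $3g$ | 41.82 s | 155.3 s | 85.1 s | 124.9 s |

With $\mathcal N=3$, the single-stage interval of [1] is $[40,\,43.88]$ s and its multi-stage upper bound is about $230$ s, for either acceleration limit. At $3g$ and $\sigma_0=60^\circ$, Theorem 1 rules out both $41$ s and $160$ s, while Theorem 2 achieves every time strictly between the tabulated $T_-$ and $T_+$ in one stage. At the same limit, continuity in the launch heading costs about $40$ s of the window common to all headings.

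## 5. Conclusions

With half the squared range as the independent variable, the constrained engagement becomes a problem about Lipschitz functions. This gives a closed-form impact time window, in which a disturbance of size $\delta$ acts as a reduction of the acceleration limit by $\delta$. A smooth law tuned at launch covers the interior of the window from every strictly feasible state, in the plane and in space. The same description gives the exact limit on undisturbed designs that are continuous in the launch heading.

The results assume constant speed, a stationary target and exact state measurements. The gains are not uniform near the boundary of the feasible set. A prescribed bound on the command or on the acceleration rate may shrink the window, and its exact form in that case is not determined here.
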